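# How many weights must be revised per iteration when minimising a Maximum Mean Discrepancy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel herding changes one weight per iteration, up to a common rescaling, whereas Sequential Bayesian Quadrature (SBQ) recomputes all of them. We determine what can be achieved by changing $r$ weights. For the Matérn kernel of non-integer order $\nu$ on $[0,1]^d$ and any target with a bounded density, the best power decay of the squared Maximum Mean Discrepancy (MMD) is $n^{-\beta}$ with $\beta=1+\frac2d\min\{\nu,\,r-1+d/2\}$. If the step sizes come from exact line searches, the best exponent is $1+\frac2d\min\{\nu,\,r-1\}$. A method with optimised steps therefore needs exactly $\lfloor\nu\rfloor+2$ weights per iteration to reach the optimal quadrature rate, in every dimension. A greedy block algorithm with this number of weights reaches that rate for every target probability measure. For $\nu<1$ and $d\ge2$, so does a greedy vertex-exchange algorithm with nonnegative weights.

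**keywords** Maximum Mean Discrepancy; quantisation; greedy algorithm; line search; vertex exchange; extensible quadrature

## 1 Introduction and motivation

**Background.** Iterative methods for approximating a probability measure $\mu$ in MMD treat the weights in two very different ways. Kernel herding (Chen et al., 2010; Bach et al., 2012) and greedy MMD minimisation rescale the current measure and add one atom. SBQ (Huszár and Duvenaud, 2012) re-optimises every weight.

Pronzato (2021) compares the two families and obtains bounds of order $1/n$ on the squared MMD for both. In his experiments, a version of SBQ that optimises only the newest weight performs poorly, and optimising the step size makes herding slower. He sets aside vertex-exchange methods, which change two weights, expecting them to behave like herding with optimised steps (his Remark 1). These observations raise the question studied here: how many weights must an iteration revise to obtain the accuracy of SBQ, and does optimising the steps change that number?

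**Claims and earlier work.** We answer both parts exactly for Matérn kernels. We give the best convergence exponent for each number $r$ of revised weights, with and without step optimisation, and we give greedy algorithms that attain the optimal rate with the smallest possible $r$.

The strongest guarantees we know for greedy kernel quadrature are those of Karvonen and Santin (2026). They prove the optimal Sobolev rate for $f$-greedy selection with arbitrary targets, and for SBQ with doubling targets whose support satisfies a cone condition. Both methods revise $n$ weights at iteration $n$. We obtain the same rate, for arbitrary targets, with $\lfloor\nu\rfloor+2$ weights.

For a two-weight method, blended pairwise conditional gradients, Tsuji et al. (2022) prove the rate $1/n$. Wirth et al. (2023) prove the rate $1/n^2$ for herding with predefined steps and a particular one-dimensional kernel. For $r=1$, our lower bounds reduce to arguments of the kind used by Owen (2016), following Sobol', for extensible equal-weight rules, and by Canon and Cullum (1968) for Frank–Wolfe line search. To our knowledge, the dependence on $r$ and the matching constructions are new.

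**Paper organisation.** Section 2 defines the methods and summarises the results. Section 3 determines the best exponents. Sections 4 and 5 analyse the two greedy algorithms, and Section 6 concludes. Auxiliary lemmas are in Appendix A and the theorems are proved in Appendix B.

## 2 Maximum Mean Discrepancy and sparse updates

### 2.1 MMD for Matérn kernels

Let $\mathscr X=[0,1]^d$, and let $\mu$ be a probability measure on $\mathscr X$. Let $K(x,y)=\kappa(x-y)$ be the isotropic Matérn kernel of non-integer order $\nu>0$, with any fixed length scale. Put
$$s=\nu+d/2,\qquad m=\lfloor\nu\rfloor,\qquad \beta_*=2s/d=1+2\nu/d .$$
The reproducing kernel Hilbert space of $K$ on $\mathbb R^d$ is the Sobolev space $H^s=H^s(\mathbb R^d)$, with an equivalent norm (Wendland, 2005). The function $\kappa$ is positive, and the series for the modified Bessel function gives
$$\kappa(z)=\kappa_1(|z|^2)+|z|^{2\nu}\kappa_2(|z|^2),\qquad \kappa_1,\kappa_2\text{ entire}. \tag{1}$$

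For finite signed measures on $\mathscr X$ we write $\sigma(F)=\int F\,d\sigma$ and
$$P_\sigma(x)=\int K(x,y)\,d\sigma(y),\qquad \langle\sigma,\tau\rangle=\sigma(P_\tau),\qquad \|\sigma\|^2=\langle\sigma,\sigma\rangle .$$
Thus $\mathsf{MMD}_K(\mu,\xi)=\|\mu-\xi\|$, and $\|\sigma\|$ is equivalent to $\sup\{\sigma(F):\|F\|_{H^s}\le1\}$.

### 2.2 Schemes that revise $r$ weights

An *$r$-scheme* is a sequence of signed measures on $\mathscr X$ with $\xi_0=0$ and
$$\xi_{n+1}=c_n\xi_n+\sigma_n,\qquad c_n\in\mathbb R,\quad |\operatorname{supp}\sigma_n|\le r. \tag{2}$$
The atoms of $\sigma_n$ may be old or new, and all choices may depend on $\mu$ in any way. We denote the error by $e_n=\|\mu-\xi_n\|$.

We call the sequence a *descent $r$-scheme* if, for all $n\ge1$,
$$\langle\mu-\xi_{n+1},\,\xi_{n+1}-\xi_n\rangle\ge0,\quad\text{or equivalently}\quad e_n^2-e_{n+1}^2\ge\|\xi_{n+1}-\xi_n\|^2. \tag{3}$$
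This holds whenever $\xi_{n+1}$ minimises the MMD over a convex set containing $\xi_n$. Equality means that the step is an exact line search along the whole line through $\xi_n$ and $\xi_{n+1}$.

Herding and greedy MMD minimisation are 1-schemes. With optimised steps they are descent 1-schemes, as are away-step Frank–Wolfe with line search and the one-weight version of SBQ. Vertex exchange and blended pairwise conditional gradients, with line search, are descent 2-schemes.

### 2.3 Notation

We put $q=r-1$ and $p=\min\{q,\nu\}$, and fix an integer $M>\max\{2s,r\}$. The constants implied by $\lesssim$ and $\asymp$ depend only on $K$, $d$ and $r$. In Theorems 1 and 2 they may also depend on $\mu$.

The space of polynomials of degree less than $k$ in each variable is $\Pi_k$, with $\Pi_0=\{0\}$. A *difference of order $k$* of a rectangular grid with spacing $h\le1$ is a measure
$$\Delta=\sum_{i=0}^k(-1)^{k-i}\binom ki\delta_{x_i},$$
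where $x_0,\dots,x_k$ are consecutive points of a grid line. The Sobolev embedding of $H^s$ in the Hölder space $C^\nu$ gives
$$\|\Delta\|\lesssim h^{\min\{k,\nu\}}. \tag{4}$$

The dyadic cubes of level $j$ have side $2^{-j}$. Their faces are assigned so that the levels form nested partitions of $\mathscr X$. The side of $Q$ is $\ell_Q$, and $aQ$ is the closed concentric cube of side $a\ell_Q$.

Let $\zeta_Q$ be the interpolatory rule on the $(M+1)^d$ equispaced points of $\overline Q$ that agrees with $\mu|_Q$ on $\Pi_{M+1}$. Its total variation is $\lesssim\mu(Q)$. For a partition $\mathcal P$ of $\mathscr X$ into dyadic cubes, set $\zeta_{\mathcal P}=\sum_{Q\in\mathcal P}\zeta_Q$.

Finally, define
$$\beta_{\rm all}(r)=1+\tfrac2d\min\{\nu,\ r-1+d/2\},\qquad \beta_{\rm des}(r)=1+\tfrac2d\min\{\nu,\ r-1\}.$$

**Table 1.** Exponents $\beta$ in $e_n^2=\mathcal O(n^{-\beta})$. The first two rows are exact for each target in the class.

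| Method | Weights revised | Target | Exponent | Theorem |
|---|---|---|---|---|
| Best scheme | $r$ | bounded density | $\beta_{\rm all}(r)$ | 1, 2 |
| Best descent scheme | $r$ | bounded density | $\beta_{\rm des}(r)$ | 1, 2 |
| Greedy block minimisation | $m+2$ | any | $\beta_*$ | 3 |
| Greedy vertex exchange, $d\ge2$, $\nu<1$ | 2 | any | $\beta_*$ | 4 |
| Greedy vertex exchange, $d\ge2$, $\nu>1$ | 2 | any | $s/(s-1)$ | 4 |

## 3 Performance limits for $r$-schemes

### 3.1 Lower bounds

The following bounds hold for each individual target.

**Theorem 1.** *Let $\mu$ be absolutely continuous and let $(\xi_n)$ be an $r$-scheme. Then $e_n^2\gtrsim n^{-\beta_*}$ for all $n\ge1$. If $e_n\to0$, then for all sufficiently large $n$,*
$$\sum_{k\ge n}\|\xi_{k+1}-\xi_k\|\gtrsim n^{-(r-1)/d}. \tag{5}$$
*Consequently:*

*(i) $e_n^2=\mathcal O(n^{-\beta})$ implies $\beta\le\beta_{\rm all}(r)$;*

*(ii) for a descent scheme, $e_n^2=\mathcal O(n^{-\beta})$ implies $\beta\le\beta_{\rm des}(r)$.*

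*For $r\ge2$, the rate $e_n^2=o(n^{-\beta})$ is also impossible at these limiting exponents.*

The reason for (5) is that the support of $\xi_n$ leaves holes of size $n^{-1/d}$, which later steps must fill. An update with $r$ atoms cannot hide more cancellation than a difference of order $r-1$. A descent scheme must in addition pay for the squared length of every future step out of its present squared error.

**Remark 1.** The proof of (5) applies to any bounded kernel whose Hilbert space contains $C^k(\mathscr X)$ continuously for some $k$. For such kernels, $\beta\le2+2(r-1)/d$ for all schemes and $\beta\le1+2(r-1)/d$ for descent schemes. This includes the product Matérn kernel in the first example of Pronzato (2021). ◁

### 3.2 Schemes that attain the bounds

**Theorem 2.** *Let $\mu$ have a bounded density, and let $r\ge1$.*

*(i) There is an $r$-scheme with $e_n^2\lesssim n^{-\beta_{\rm all}(r)}$.*

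*(ii) There is a descent $r$-scheme with $e_n^2\lesssim n^{-\beta_{\rm des}(r)}$. It can be chosen so that every step after the first is an exact line search.*

The optimal exponent $\beta_*$ is therefore attainable by some $r$-scheme if and only if $r\ge\nu+1-d/2$. It is attainable by a descent $r$-scheme if and only if
$$r\ge\lfloor\nu\rfloor+2 .$$

For example, take $\nu=3/2$ and $d=2$, so that $\beta_*=5/2$. With $r=1,2,3$, the best exponents are $2,\ 5/2,\ 5/2$ when the steps are unrestricted, and $1,\ 2,\ 5/2$ with line search.

The schemes of Theorem 2 use signed weights and planned search directions. Their purpose is to show that Theorem 1 is sharp. The next two sections reach the descent threshold with greedy choices and without any assumption on the target.

## 4 Performance analysis of greedy block minimisation

Let $f=P_\mu-P_\xi$. For a finite set $S$, let $\mathbf f_S$ be the vector of values of $f$ on $S$, and let $\mathbf K_S$ be the kernel matrix. Re-optimising the weights on $S$, with all others fixed, adds $\mathbf K_S^{-1}\mathbf f_S$ to them. The squared MMD decreases by
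$$g_S=\mathbf f_S^\top\mathbf K_S^{-1}\mathbf f_S=\max_{\sigma\ne0,\ \operatorname{supp}\sigma\subset S}\frac{\sigma(f)^2}{\|\sigma\|^2}. \tag{6}$$

We choose $S$ within a candidate set that grows with $n$. For $t\ge1$, and for a family $T$ of dyadic cubes, define
$$T_t=\{Q\text{ dyadic}:\mu(Q)\ell_Q^\nu\ge t^{-1-\nu/d}\},\qquad \Gamma_Q=\frac{\ell_Q}{2M}\mathbb Z^d\cap3Q\cap\mathscr X,\qquad \Gamma(T)=\bigcup_{Q\in T}\Gamma_Q .$$
This refinement criterion follows Birman and Solomyak (1967).

**Algorithm 1** (greedy block minimisation, with parameter $B\ge1$). Set $\xi_0=0$. For $n=0,1,\dots$:

1. Put $t_n=1+n/B$ and evaluate $f=P_\mu-P_{\xi_n}$ on $\Gamma(T_{t_n})$.
2. Choose $S\subset\Gamma(T_{t_n})$ with $|S|\le r$ that maximises $g_S$.
3. Obtain $\xi_{n+1}$ by adding $\mathbf K_S^{-1}\mathbf f_S$ to the weights on $S$.

**Theorem 3.** *Let $r\ge m+2$. There is $B_0=B_0(K,d,r)$ such that, for $B\ge B_0$ and every probability measure $\mu$ on $\mathscr X$, Algorithm 1 satisfies*
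$$e_n^2\lesssim(1+n/B)^{-\beta_*},\qquad n\ge0 .$$
*The same holds if Step 2 searches only the supports of the differences of order $m+1$ of the grids $\Gamma_Q$, $Q\in T_{t_n}$.*

The restricted search involves $\mathcal O(n)$ blocks, each made of $m+2$ collinear points. Given the values of $P_\mu$ and the masses of dyadic cubes, $n$ iterations cost $\mathcal O(n^2)$ operations. This is the cost of herding on $\mathcal O(n)$ candidates.

The method is related to nested iteration in multigrid and to greedy subspace correction (Griebel and Oswald, 2012). The point needed here is that differences of order exceeding $\nu$ suffice, although the Sobolev order is $\nu+d/2$, and that this remains true on strongly nonuniform grids (Lemma 3).

## 5 Performance analysis of greedy vertex exchange

With two weights, no special candidate set is needed and the iterates can remain probability measures. The usual vertex-exchange rule chooses its two points from the extreme values of the potential. We choose the pair that gives the largest decrease, as in maximum-gain working-set selection for support vector machines (Glasmachers and Igel, 2006).

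**Algorithm 2** (greedy vertex exchange). Let $\mathscr X'\subset\mathscr X$ be compact and contain $\operatorname{supp}\mu$. Start from $\xi_1=\delta_{x_1}$ with any $x_1\in\mathscr X'$. For $n\ge1$, set
$$\xi_{n+1}=\xi_n+\alpha(\delta_x-\delta_y),$$
where $y\in\operatorname{supp}\xi_n$, $x\in\mathscr X'$ and $\alpha\in[0,\xi_n(\{y\})]$ jointly minimise the MMD.

For $x\neq y$, the best $\alpha$ is $[f(x)-f(y)]/\|\delta_x-\delta_y\|^2$, truncated to the admissible interval.

**Theorem 4.** *Let $\mu$ be any probability measure on $\mathscr X$, and put $p=\min\{1,\nu\}$.*

*(i) Algorithm 2 satisfies $e_n^2=o(1/n)$. This holds for every continuous characteristic kernel on $\mathscr X$.*

*(ii) For the Matérn kernel and $d\ge2$, it satisfies $e_n^2\lesssim n^{-s/(s-p)}$. The exponent equals $\beta_*$ when $\nu<1$.*

*(iii) Let $d\ge2$, $\nu\le1/2$ and $\lambda=(2+\beta_*)/4$. Suppose that the atom $y$ is drawn with probability $\lambda/|\operatorname{supp}\xi_n|+(1-\lambda)\xi_n(\{y\})$, and that only $x$ and $\alpha$ are optimised. Then $\mathsf E\,e_n^2\lesssim n^{-\beta_*}$.*

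**Remark 2.** Consider a set of $C$ candidates that need not support $\mu$. Assume, as in several results of Pronzato (2021), that the best measure $\xi_*^C$ of mass one on this set has nonnegative weights, and put $M_C=\|\mu-\xi_*^C\|$. Every probability measure $\xi$ on the candidates then satisfies $\|\mu-\xi\|^2=M_C^2+\|\xi_*^C-\xi\|^2$. Applying Theorem 4 to $\xi_*^C$ bounds $e_n^2-M_C^2$, with constants in (ii) and (iii) independent of the candidate set. Version (iii) costs $\mathcal O(nC)$ operations for $n$ iterations, as herding does. ◁

## 6 Conclusions

Each additional revised weight raises the best exponent of the squared MMD by $2/d$, until the optimal quadrature rate is reached. Exact line search lowers this ceiling by one, which is the worth of $d/2$ weights. The loss is shared by all line-search schemes, whatever their rule for selecting points. It disappears at $\lfloor\nu\rfloor+2$ weights: two for the exponential kernel, three for Matérn 3/2 and four for Matérn 5/2.

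The results concern rates in the number of iterations, and we have not optimised the constants. For $\nu>1$, our optimal greedy algorithm uses signed weights and structured candidate sets. We have not shown that $\lfloor\nu\rfloor+2$ weights suffice with nonnegative weights, or with a greedy search over the whole cube.

## Appendix A: auxiliary lemmas

**Lemma 1.** *Let $0\le k\le M$, and let $\Gamma$ be a rectangular grid with between $M+1$ and $6M+1$ points per side.*

*(i) A measure $\tau$ on $\Gamma$ that annihilates $\Pi_k$ is a linear combination of the differences of order $k$ of $\Gamma$, with coefficients of size $\lesssim|\tau|(\Gamma)$.*

*(ii) For any function $f$ on $\Gamma$, there is $U\in\Pi_k$ with $\max_\Gamma|f-U|\lesssim\max_\Delta|\Delta(f)|$, where $\Delta$ ranges over those differences.*

*Proof.* A function annihilated by all the differences has degree less than $k$ on every grid line. By tensor interpolation, it is the restriction of an element of $\Pi_k$. Conversely, the differences annihilate $\Pi_k$. They therefore span its annihilator, which gives (i), and define a norm on functions modulo $\Pi_k$, which gives (ii). The constants are uniform because there are finitely many grids up to translation and scaling. ∎

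**Lemma 2.** *If $\sigma$ has at most $r=q+1$ atoms in $\mathscr X$ and $F\in C^\infty(\mathbb R^d)$, then*
$$|\sigma(F)|\lesssim\|\sigma\|\max_{|\alpha|\le q}\sup_{\mathscr X}|\partial^\alpha F| .$$

*Proof.* Let $x_0,\dots,x_q\in\mathscr X$ include the atoms. The Kergin polynomial
$$U(x)=F(x_0)+\sum_{j=1}^q\int_{\substack{t_i\ge0\\ t_1+\dots+t_j\le1}}D^jF\Big(x_0+\sum_{i=1}^jt_i(x_i-x_0)\Big)[x-x_0,\dots,x-x_{j-1}]\,dt$$
agrees with $F$ at $x_0,\dots,x_q$ (Kergin, 1980; Micchelli and Milman, 1980). It has degree at most $q$, and its coefficients are bounded by a constant times the maximum in the statement. Take a fixed $\chi\in C_c^\infty$ equal to one on $\mathscr X$. Then $|\sigma(F)|=|\sigma(\chi U)|\lesssim\|\sigma\|\,\|\chi U\|_{H^s}$, which proves the claim. ∎

A *tree* is a finite family of dyadic cubes that contains $\mathscr X$ and the parent of each of its other members. The next proof patches local polynomials together in the manner of Whitney (1934).

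**Lemma 3.** *Let $T$ be a tree and $f$ a function on $\Gamma(T)$. Suppose that $|f|\le\psi$ on $\Gamma_{\mathscr X}$, and that $|\Delta(f)|\le\psi\ell_Q^\nu$ for every $Q\in T$ and every difference $\Delta$ of order $m+1$ of $\Gamma_Q$. Then there is $G\in H^s$ with $G=f$ on $\Gamma(T)$ and $\|G\|_{H^s}^2\lesssim\psi^2|T|$.*

*Proof.* Call a smooth function $g$ a *bump of level $j$* if it is supported in a cube of side $3\cdot2^{-j}$ and $|\partial^\alpha g|\lesssim\psi2^{-j(\nu-|\alpha|)}$ for $|\alpha|\le M$. We construct $G$ as a sum of $\mathcal O(|T|)$ bumps, with bounded overlap within each level. Let $T^j$ be the set of cubes of level $j$ in $T$.

*Local polynomials.* Lemma 1(ii) gives $U_Q\in\Pi_{m+1}$ with
$$|f-U_Q|\lesssim\psi\ell_Q^\nu\quad\text{on }\Gamma_Q. \tag{7}$$
Suppose that $Q\in T^j$, $R\in T^{j-1}$, and $3Q$ meets the interior of $3R$. In each coordinate, the open intervals defining $3Q$, $3R$ and $\mathscr X$ meet pairwise and have endpoints in $2^{-j}\mathbb Z$. Hence $3Q\cap3R\cap\mathscr X$ contains a closed dyadic cube of level $j$. Its $(M+1)^d$ equispaced points belong to both $\Gamma_Q$ and $\Gamma_R$. By (7) and equivalence of norms on polynomials,
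$$|\partial^\alpha(U_Q-U_R)|\lesssim\psi2^{-j(\nu-|\alpha|)}\quad\text{on }3Q. \tag{8}$$

*Patching.* Let $\varphi_Q$ be scaled translates of one smooth function with values in $[0,1]$, equal to one on $2Q$ and supported in the interior of $3Q$. Order each $T^j$ and put $\theta_Q=\varphi_Q\prod_{Q'<Q}(1-\varphi_{Q'})$, the product being over $T^j$. Then $|\partial^\alpha\theta_Q|\lesssim2^{j|\alpha|}$ for $|\alpha|\le M$. The sum $\sum_{Q\in T^j}\theta_Q$ lies in $[0,1]$ and equals one on each $2Q$, $Q\in T^j$. Define
$$F_{-1}=0,\qquad F_j=F_{j-1}+\sum_{Q\in T^j}\theta_Q(U_Q-F_{j-1}).$$
If $\widehat Q$ is the parent of $Q\in T^j$, then $3Q\subset2\widehat Q$. Therefore
$$F_{j-1}=\sum_{R\in T^{j-1}}\theta_RU_R\quad\text{and}\quad\sum_{R\in T^{j-1}}\theta_R=1\quad\text{on }3Q. \tag{9}$$
By (8) and (9), each $\theta_Q(U_Q-F_{j-1})$ is a bump of level $j$. For $j=0$, the same follows from (7) and the bound on $|f|$. Let $F$ be the last $F_j$.

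*Correction at the nodes.* For $x\in\Gamma(T)$, let $J=J(x)$ be the largest level of a cube $Q_0\in T$ with $x\in\Gamma_{Q_0}$. The lattices are nested, so $x$ lies in no $3Q$ with $Q\in T$ of level greater than $J$. Thus $F(x)=F_J(x)$.

This value is a convex combination of values $U_Q(x)$ with $Q\in T^J$ and $x\in\Gamma_Q$, and of values $U_R(x)$ with $R\in T^{J-1}$ and $x$ interior to $3R$. Applying (7), and comparing each $U_R$ with $U_{Q_0}$ by (8), gives
$$|f(x)-F(x)|\lesssim\psi2^{-J\nu}.$$

Every other $y\in\Gamma(T)$ is at distance at least $2^{-J-2}/M$ from $x$. Indeed, if $J(y)\le J+1$, both points lie in the lattice with that spacing. Otherwise $y\in2R$ for some $R\in T^{J+1}$, whereas $x\notin3R$. We can thus correct the value at $x$ with one bump of level $J$ that vanishes at all other nodes. Adding these corrections to $F$ gives $G$.

*Norm.* Let $G_j$ be the sum of the $N_j$ bumps of level $j$. Bounded overlap gives $\|G_j\|_{H^a}\lesssim\psi\sqrt{N_j}\,2^{j(a-s)}$ for $a=0$ and $a=M$, and hence for $a=2s$ by interpolation. For $j\le k$,
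$$|\langle G_j,G_k\rangle_{H^s}|\le\|G_j\|_{H^{2s}}\|G_k\|_{L^2}\lesssim\psi^22^{-(k-j)s}\sqrt{N_jN_k}.$$
Summing gives $\|G\|_{H^s}^2\lesssim\psi^2\sum_jN_j\lesssim\psi^2|T|$. ∎

The last lemma is a standard smoothing estimate.

**Lemma 4.** *Fix $a\in(0,1]$ with $a<s$. Any two probability measures $\xi,\mu$ on $\mathscr X$ have a coupling $\pi$ with $\int|x-y|^a\,d\pi\lesssim\|\xi-\mu\|^{a/s}$.*

*Proof.* By Kantorovich duality, it suffices to bound $(\xi-\mu)(F)$ when $F$ has $a$-Hölder constant one. Subtract a constant and extend $F$ to $\mathbb R^d$, with support in a fixed compact set and Hölder norm $\lesssim1$.

Its mollifications satisfy $\|F-F_h\|_\infty\lesssim h^a$. They also satisfy $\|F_h-F_{2h}\|_{H^k}\lesssim h^{a-k}$ for $k=0,M$ and $h\le1$. Interpolating and summing over dyadic scales gives $\|F_h\|_{H^s}\lesssim h^{a-s}$. Hence $(\xi-\mu)(F)\lesssim h^a+h^{a-s}\|\xi-\mu\|$. If $\xi\neq\mu$, take $h=\min\{1,\|\xi-\mu\|^{1/s}\}$. ∎

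## Appendix B: proofs

### Proof of Theorem 1

*Test functions.* Choose $\delta\in(0,1]$ such that sets of volume at most $\delta$ have $\mu$-measure at most $1/2$. For $E\subset\mathscr X$ with at most $N$ points, put $h=(\delta/N)^{1/d}/6$. Let $F_E$ be the indicator of
$$\{x\in[-1,2]^d:\operatorname{dist}_\infty(x,E)\ge2h\}$$
convolved with a standard mollifier supported in $[-h,h]^d$. This function is nonnegative and vanishes on $E$. On $\mathscr X$ it equals one outside a set of volume at most $N(6h)^d=\delta$. Consequently,
$$\mu(F_E)\ge\tfrac12,\qquad \|F_E\|_{C^q}\lesssim N^{q/d},\qquad \|F_E\|_{H^s}\lesssim N^{s/d}. \tag{10}$$
Every $\xi$ with at most $N$ atoms therefore satisfies $\|\mu-\xi\|\gtrsim N^{-s/d}$. Taking $N=rn$ gives the first assertion. Taking $N=r$ shows that $\mu$ is at some distance $\rho>0$ from the set of measures with at most $r$ atoms.

*Length of the remaining path.* Suppose $e_k\to0$, and put $D_k=\xi_{k+1}-\xi_k=(c_k-1)\xi_k+\sigma_k$. Once $e_k\le\rho/2$, we have $\|D_k\|\ge|c_k-1|\rho/2$, and hence
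$$|c_k-1|+\|\sigma_k\|\lesssim\|D_k\|. \tag{11}$$
Take $n$ so large that (11) holds for all $k\ge n$. Let $E=\operatorname{supp}\xi_n$, $N=rn$ and $y_k=\xi_k(F_E)$. Then $y_n=0$ and $y_k\to\mu(F_E)\ge1/2$. Let $k_1$ be the first index after $n$ with $|y_{k_1}|>1/4$. For $n\le k<k_1$, Lemma 2, (10) and (11) give
$$|y_{k+1}-y_k|\le\tfrac14|c_k-1|+|\sigma_k(F_E)|\lesssim n^{q/d}\|D_k\| .$$
Summing over these indices proves (5).

*Exponents.* For any scheme, $\|D_k\|\le e_k+e_{k+1}$. For a descent scheme, (3) and the Cauchy–Schwarz inequality give $\sum_{k=N}^{2N-1}\|D_k\|\le\sqrt N\,e_N$. Thus (5) implies, respectively,
$$\sum_{k\ge n}e_k\gtrsim n^{-q/d},\qquad\qquad \sum_{j\ge0}\sqrt{2^jn}\;e_{2^jn}\gtrsim n^{-q/d}.$$
The first inequality excludes $e_n^2=\mathcal O(n^{-\beta})$ with $\beta>2+2q/d$, and the second excludes it with $\beta>1+2q/d$. When $q\ge1$, they also exclude $e_n^2=o(n^{-\beta})$ at these two exponents. Combining this with $e_n^2\gtrsim n^{-\beta_*}$ completes the proof. ∎

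### Proof of Theorem 2

*Composite rules.* Let $\mathcal P$ be a partition into dyadic cubes of side $h$ or $h/2$. We claim that
$$\sup_{\mathscr X}|P_{\zeta_{\mathcal P}-\mu}|\lesssim h^{2s},\qquad \|\zeta_{\mathcal P}-\mu\|^2\lesssim h^{2s}. \tag{12}$$
Fix $x\in\mathscr X$ and approximate $K(x,\cdot)$ on each cube by a polynomial of degree less than $M$. By (1), the error is $\lesssim h^{2\nu}$ on the boundedly many cubes within distance $h$ of $x$. For $j\ge1$, there are $\lesssim j^{d-1}$ cubes at distance in $(jh,(j+1)h]$. On these the derivatives of order $M$ are $\lesssim(jh)^{2\nu-M}$, so the Taylor error is $\lesssim h^{2\nu}j^{2\nu-M}$.

Each $\zeta_Q-\mu|_Q$ annihilates these polynomials and has total variation $\lesssim h^d$. Since $M>2\nu+d$, summation gives the first bound in (12). The second follows by integrating against $\zeta_{\mathcal P}-\mu$, whose total variation is bounded.

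*(i)* We construct a scheme $(\eta_n)$ without rescaling. Start by building $\zeta_{\mathcal P}$ for the partition of a fixed level $j_0$, one atom at a time, with the positive atoms first. Then refine the cubes one at a time, completing each level before starting the next.

Refining a cube $Q$ of side $h$ adds the measure $\sum_{Q'}\zeta_{Q'}-\zeta_Q$, where $Q'$ ranges over its children. This measure lies on a grid with $2M+1$ points per side, annihilates $\Pi_q$, and has total variation $\lesssim h^d$. By Lemma 1(i), it is a combination of a fixed number of differences of order $q$, with coefficients $\mathcal O(h^d)$. Add these terms one per iteration, counting zero terms too. Each has at most $r$ atoms.

Suppose that the step $\tau_n=\eta_{n+1}-\eta_n$ belongs to this refinement, and let $\mathcal P$ be the partition just before it. Then $h\asymp n^{-1/d}$. By (4), each of $\tau_n$, $\eta_n-\zeta_{\mathcal P}$ and $\eta_{n+1}-\zeta_{\mathcal P}$ has norm $\lesssim h^{d+p}$. With $v_n=\eta_n-\mu$, (12) gives
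$$\|v_n\|^2+\|v_{n+1}\|^2\lesssim h^{2s}+h^{2d+2p}. \tag{13}$$
This proves (i). The total variation of $\tau_n$ is $\lesssim h^d$, and $2s\ge d+2p$. The first bound in (12) therefore also gives
$$|\langle v_{n+1},\tau_n\rangle|\lesssim h^{2d+2p},\qquad |\langle\mu,v_{n+1}\rangle|\lesssim h^{d+p}. \tag{14}$$

*(ii)* We rescale the $\eta_n$ so that they keep a small deficit in the direction of $\mu$. Releasing this deficit gradually will pay for the steps.

Multiply $K$ by a constant so that $\|\mu\|=1$. Choose $j_0$ large enough that $\|v_n\|\le1/2$ from the end of the initial stage onwards. Then $b_n=\langle\mu,\eta_n\rangle$ lies in $[1/2,3/2]$ from that point. It is positive for every $n\ge1$, because $P_\mu>0$ and the positive atoms were added first.

Put $u_n=\eta_n/b_n-\mu$, which is orthogonal to $\mu$. We have
$$b_{n+1}(u_{n+1}-u_n)=\tau_n-\langle\mu,\tau_n\rangle(\mu+u_n),$$
and therefore
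$$b_{n+1}^2\langle u_{n+1},u_{n+1}-u_n\rangle=\langle v_{n+1},\tau_n\rangle-\langle\mu,\tau_n\rangle\big(\langle\mu,v_{n+1}\rangle+b_{n+1}\langle u_{n+1},u_n\rangle\big).$$
Let $\beta=\beta_{\rm des}(r)=1+2p/d$. Since $\|u_n\|\le2\|v_n\|$ for large $n$, (13) and (14) give a constant $C_1$ with
$$\|u_n\|^2\le C_1n^{-\beta},\qquad |\langle u_{n+1},u_{n+1}-u_n\rangle|\le C_1n^{-1-\beta}.$$

Choose $A$ with $\beta A^2/2>C_1$. For large $n$, set $\varepsilon_n=An^{-\beta/2}$ and $\xi_n=(1-\varepsilon_n)(\mu+u_n)$. Then $e_n^2\lesssim n^{-\beta}$, and
$$\begin{aligned}\langle\mu-\xi_{n+1},\xi_{n+1}-\xi_n\rangle={}&(\varepsilon_n-\varepsilon_{n+1})\big[\varepsilon_{n+1}-(1-\varepsilon_{n+1})\langle u_{n+1},u_n\rangle\big]\\&-(1-\varepsilon_{n+1})^2\langle u_{n+1},u_{n+1}-u_n\rangle .\end{aligned}$$
The first term is asymptotic to $(\beta A^2/2)n^{-1-\beta}$. Hence there is $n_0$ such that, for $n\ge n_0$, condition (3) holds, $\varepsilon_n<1$, and
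$$\langle\mu-\xi_n,\xi_n\rangle=(1-\varepsilon_n)\big[\varepsilon_n-(1-\varepsilon_n)\|u_n\|^2\big]>0 .$$

Define the earlier iterates backwards. Given $\langle\mu-\xi_{n+1},\xi_{n+1}\rangle>0$, take for $\xi_n$ a positive multiple of $\eta_n$ so small that (3) holds and $\langle\mu-\xi_n,\xi_n\rangle>0$. This is possible because $b_n>0$. Every $\xi_n$ is now a positive multiple of $\eta_n$, so (2) holds and we have a descent $r$-scheme.

*Exact line searches.* It remains to replace each step with $n\ge1$ by at most two exact line searches. Take a plane $V=\operatorname{span}(\xi_n,\sigma)$ containing $\xi_{n+1}$, where $\sigma$ has at most $r$ atoms. We can use $\sigma=\sigma_n$, or a suitable Dirac mass if $\sigma_n$ is a multiple of $\xi_n$.

Let $z$ be the orthogonal projection of $\mu$ on $V$. Condition (3) says that $\xi_{n+1}$ lies in the disc with diameter $[\xi_n,z]$, with equality on its boundary circle. If $\xi_{n+1}$ is interior, the line through it orthogonal to $\xi_{n+1}-z$ meets the circle twice. For either intersection point $\xi'$, both steps $\xi_n\to\xi'\to\xi_{n+1}$ satisfy (3) with equality.

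The first step has the form (2). So does the second if we choose $\xi'\notin\mathbb R\sigma$. If both intersection points lie in $\mathbb R\sigma$, then so does $\xi_{n+1}$, and (2) holds with rescaling factor zero. The inserted measure has error at most $e_n$, and the number of steps at most doubles, so the rate is unchanged. ∎

### Proof of Theorem 3

*Approximation on the candidate set.* The family $T_t$ contains $\mathscr X$ and is closed under taking parents. It has at most $\min\{2^{jd},\,2^{-j\nu}t^{1+\nu/d}\}$ cubes of level $j$. It is therefore a tree with $|T_t|\lesssim t$.

The children of its cubes that are not themselves in $T_t$ form a partition $\mathcal P$ with $|\mathcal P|\lesssim t$. Each $Q\in\mathcal P$ satisfies $\mu(Q)\ell_Q^\nu<t^{-1-\nu/d}$, and $\zeta_{\mathcal P}$ is supported on $\Gamma(T_t)$.

The Bramble–Hilbert lemma (see Dupont and Scott, 1980, for fractional orders), Sobolev embedding and scaling give
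$$\inf_{U\in\Pi_{M+1}}\sup_{\overline Q}|F-U|\lesssim\ell_Q^\nu|F|_{H^s(Q)},$$
where $|\cdot|_{H^s(Q)}$ is the Sobolev–Slobodeckij seminorm. Since $\sum_{Q\in\mathcal P}|F|^2_{H^s(Q)}\lesssim\|F\|_{H^s}^2$, the Cauchy–Schwarz inequality yields
$$\|\mu-\zeta_{\mathcal P}\|^2\lesssim\sum_{Q\in\mathcal P}\mu(Q)^2\ell_Q^{2\nu}\lesssim t^{-\beta_*}. \tag{15}$$

*Decrease in one iteration.* Let $\widetilde\xi$ be the best signed measure on $\Gamma(T_{t_n})$. The candidate sets are nested, so $\xi_n$ is supported on this set as well. Put $f=P_\mu-P_{\xi_n}$ and $g=e_n^2-e_{n+1}^2$.

By (6), $|\sigma(f)|\le\sqrt g\,\|\sigma\|$ for every $\sigma$ supported on a searched block. Every candidate belongs to such a block. In view of (4), Lemma 3 applies with $\psi\lesssim\sqrt g$, for either version of the search. With the interpolant $G$ that it provides,
$$\|\widetilde\xi-\xi_n\|^2=(\widetilde\xi-\xi_n)(f)=(\widetilde\xi-\xi_n)(G)\lesssim\|\widetilde\xi-\xi_n\|\sqrt{g\,t_n}.$$
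By orthogonality, the left-hand side equals $e_n^2-\|\mu-\widetilde\xi\|^2$. Together with (15), this gives constants $c\in(0,1]$ and $C_2$, independent of $\mu$ and $B$, such that
$$e_{n+1}^2\le(1-c/t_n)\,e_n^2+c\,C_2\,t_n^{-1-\beta_*}.$$

*Induction.* Take $A=\max\{2C_2,\kappa(0)\}$ and $B\ge B_0=2\beta_*/c$. We have $e_0^2\le A$. If $e_n^2\le At_n^{-\beta_*}$, then
$$e_{n+1}^2\le At_n^{-\beta_*}\Big(1-\frac c{2t_n}\Big)\le At_n^{-\beta_*}\Big(1-\frac{\beta_*}{Bt_n}\Big)\le At_{n+1}^{-\beta_*}.\qquad∎$$

### Proof of Theorem 4

We compare the greedy step with a random feasible step whose mean is a multiple of $\mu-\xi_n$, in the spirit of Maurey's sampling argument (Pisier, 1981).

Put $d_K(x,y)=\|\delta_x-\delta_y\|$. Let $\pi$ be a coupling of $y\sim\xi_n$ and $x\sim\mu$ that minimises $W_n=\int d_K\,d\pi$. If $W_n=0$, then $\xi_n=\mu$ and the error stays zero, so assume $W_n>0$. Write $w(y)=\xi_n(\{y\})$ and $N=|\operatorname{supp}\xi_n|\le n$. For $\lambda\in(0,1)$ and $t=\lambda/n$, the function
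$$\omega(y,x)=\frac t{w(y)}+(1-Nt)\frac{d_K(x,y)}{W_n}$$
is a probability density with respect to $\pi$. Draw $(y,x)$ from $\omega\pi$ and take $\alpha=t/\omega(y,x)$. Then $\alpha\le w(y)$, so the step is feasible. Moreover,
$$\mathsf E[\alpha(\delta_x-\delta_y)]=t(\mu-\xi_n),\qquad \mathsf E[\alpha^2d_K^2(x,y)]=t^2\int\frac{d_K^2}{\omega}\,d\pi\le\frac{t^2W_n^2}{1-\lambda}.$$
The greedy step does at least as well as this average. Hence
$$e_{n+1}^2\le\Big(1-\frac{2\lambda}n\Big)e_n^2+\frac{\lambda^2}{1-\lambda}\,\frac{W_n^2}{n^2}. \tag{16}$$

*(i)* With $\lambda=3/4$ and $z_n=ne_n^2$, (16) gives $z_{n+1}\le(1-\frac1{2n})z_n+5W_n^2/n$ for $n\ge2$. It follows that $\limsup z_n\le10\limsup W_n^2$. As $W_n$ is bounded, $e_n\to0$. The kernel is continuous and characteristic and $\mathscr X$ is compact, so $\xi_n\to\mu$ weakly. Thus $W_n\to0$, and $z_n\to0$.

*(ii)* Sobolev embedding gives $d_K(x,y)\lesssim|x-y|^p$. By Lemma 4, $W_n^2\lesssim(e_n^2)^{p/s}$. Put $\gamma=s/(s-p)$, so that $\gamma p/s=\gamma-1$. For $d\ge2$ we have $s>2p$, and hence $\gamma<2$. Take $\lambda=(2+\gamma)/4$, so that $\gamma<2\lambda<2$.

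If $e_n^2\le An^{-\gamma}$ for some $n\ge2$, then (16) gives, for a constant $C_3$,
$$e_{n+1}^2\le An^{-\gamma}\Big(1-\frac{2\lambda-C_3A^{p/s-1}}n\Big).$$
For $A$ large enough, the right-hand side is at most $An^{-\gamma}(1-\gamma/n)\le A(n+1)^{-\gamma}$. The cases $n=1,2$ hold for large $A$ because $e_n^2\le4\kappa(0)$.

*(iii)* Lemma 4 with $a=2\nu$ gives a coupling $\pi$ with $\int d_K^2\,d\pi\lesssim(e_n^2)^{\nu/s}$. The atom $y$ is drawn with probability $\varrho(y)=\lambda/N+(1-\lambda)w(y)$. Compare the optimised step with the one that draws $x$ from $\pi(\cdot\mid y)$ and takes $\alpha=t\,w(y)/\varrho(y)\le w(y)$.

This step has mean $t(\mu-\xi_n)$ and mean squared norm at most $t^2(1-\lambda)^{-1}\int d_K^2\,d\pi$. The recurrence used in (ii) therefore holds in conditional expectation. By Jensen's inequality it holds for $\mathsf E\,e_n^2$, and the same induction applies with $\gamma=\beta_*$. ∎
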